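# Identifiability of series systems with dependent and heterogeneous components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the lifetime of a series system and the label of the failed component determine the joint law of the component lifetimes. The components have an unknown Archimedean survival copula and follow the proportional odds (PO) model with an unknown baseline. There are no covariates. Assume that the true model satisfies a regularity condition, which holds for the usual copula families apart from one log-logistic family. Then three distinct odds ratios determine the copula, the relative odds ratios, and the margins wherever the system survival function is positive. With four distinct parameters, the PO form can be replaced by an unknown transformation model, provided that the competing model is also regular or the parameters are incommensurable. Counterexamples show that three and four cannot be lowered for regular models. Among PO frailty models with finite mean, two distinct odds ratios suffice if the true frailty is determined by its moments.

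## 1. Introduction

Let $X_1,\dots,X_n$ be the lifetimes of the components of a series system. A life test reveals the system lifetime $X_{1:n}=\min_iX_i$ and the index $J$ of the component that failed. The remaining lifetimes are never seen.

In the PO model of Bennett [3], the $i$th component has survival function
$$\bar F_{\alpha_i}(t)=\frac{\alpha_i\bar F(t)}{1-(1-\alpha_i)\bar F(t)} .$$
Panja, Kundu and Pradhan [13] joined these margins by an Archimedean survival copula with generator $\varphi$, written $X\sim PO(\bar F,\boldsymbol\alpha,\varphi)$. They ordered the lifetimes of two such systems under conditions on $\boldsymbol\alpha$ and $\varphi$. Independent PO components were treated in [10], and dependent transformation models in [2]. To use these comparisons one must know $\boldsymbol\alpha$ and $\varphi$. This raises the question whether the system itself reveals them.

The classical results are negative. Tsiatis [18] showed that the law of $(X_{1:n},J)$ can be reproduced by independent components, and restricting attention to Archimedean copulas does not restore identifiability [19]. The positive results use further information.

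- A known copula determines the margins [14, 21].
- Known margins can determine an Archimedean copula [15]. Parametric margins can identify a parametric copula [4] or a non-strict generator [9].
- Covariates give identification in regression models [1, 8, 11]. Most recently, Tedesco [17] identified an unspecified Archimedean generator and both margins from a covariate that affects only one risk.

We show that heterogeneity of the components can take the place of this information. Neither the generator nor the baseline is parametric, and no covariate is used. We are not aware of an earlier identification theorem in this setting. In the summary below, "regular" refers to Definition 2.2.

| Distinct parameters | True model | Models among which it is identified | Result |
|---|---|---|---|
| at least 2 | PO, frailty determined by its moments | PO frailty models with finite mean | Theorem 3.2 |
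| at least 3 | regular | all Archimedean models with the same link, for example PO | Theorem 3.1 |
| at least 4 | regular | regular Archimedean models with any link; all such models, regular or not, if the parameters are incommensurable | Theorem 4.1 |

In each case the copula is determined, and so are the margins wherever the system survival function is positive. By the last row, the PO assumption need not be imposed in advance. We do not study estimation.

Some ingredients have precedents. The finite-mean condition is that of Elbers and Ridder [6], and arguments at the time origin are central to [1, 8]. Log-periodic perturbations of the generator destroy identifiability in [17, Proposition 1]. We exclude them by a maximum principle. The use of Landau's theorem to improve a decay rate follows Diekmann and Kaper [5].

Section 2 gives the definitions and the basic lemmas. Section 3 treats the PO model and other known links, and Section 4 treats an unknown link. Section 5 contains applications, including one to parallel systems.

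## 2. Preliminaries

A *generator* is a continuous function $\varphi:[0,\infty)\to[0,1]$, with $\varphi(0)=1$ and $\varphi(\infty)=0$, which is $n$-monotone. This means that $(-1)^k\varphi^{(k)}\ge0$ on $(0,\infty)$ for $k\le n-2$, and that $(-1)^{n-2}\varphi^{(n-2)}$ is nonincreasing and convex [12].

Write $\phi$ for the inverse of $\varphi$ on $(0,1]$, and $\phi(0)=\phi(0+)$. The generator is *strict* if $\phi(0)=\infty$. We assume $\phi\in C^1(0,1)$, which is automatic for $n\ge3$. Two generators give the same copula exactly when their inverses are proportional. In a *frailty model*, $\varphi$ is the Laplace transform of a positive random variable, called the frailty.

**Definition 2.1.** A *link* is a $C^1$ bijection $B:\mathbb R\to(0,1)$ with $B'<0$. Let $A:[0,\infty]\to[-\infty,\infty]$ be continuous, nondecreasing and onto, and let $\boldsymbol\mu\in\mathbb R^n$. The *model* $\mathcal M=(B,A,\boldsymbol\mu,\varphi)$ is the law
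$$P(X_1>t_1,\dots,X_n>t_n)=\varphi\Big(\sum_{i=1}^n\phi\big(B(A(t_i)+\mu_i)\big)\Big).$$
Two models are *equivalent* if they give the same law of $(X_{1:n},J)$.

The PO model with continuous baseline is the case
$$B(s)=\frac1{1+e^s},\qquad A=\log(F/\bar F),\qquad \mu_i=-\log\alpha_i .$$
The link $\exp(-e^s)$ gives proportional hazards, and $A(t)=\log t$ gives scale models.

For any model put
$$G=\phi\circ B,\qquad L=\log G',\qquad W(s)=\sum_iG(s+\mu_i),\qquad \Theta=\varphi\circ W,$$
$$D_{ij}(s)=L(s+\mu_i)-L(s+\mu_j).$$
The function $\Theta$ is a decreasing homeomorphism from the interval $I=\{s:W(s)<\phi(0)\}$ onto $(0,1)$. The system survival function is $\bar F_{X_{1:n}}=\Theta\circ A$.

We use the following conventions. Objects belonging to a second model carry a tilde. Asymptotic statements in $s$ refer to $s\to-\infty$. The components are labelled so that the distinct values among the $\mu_i$ come first, in decreasing order.

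**Definition 2.2.** A model is *regular* if it satisfies the following two conditions.

- **(R1)** $L$ is $C^1$ near $-\infty$, and for some $\gamma,\kappa,\eta>0$ and $c\ne0$,
$$L'(s)=\gamma+c\kappa e^{\kappa s}+O(e^{(\kappa+\eta)s}).$$
- **(R2)** If $\mu_i\ne\mu_j$, then $D_{ij}$ is constant on no nondegenerate subinterval of $I$.

**Remark 2.1.** If $G$ is real analytic, then (R1) implies (R2). For the PO link, $G(s)=\phi(1/(1+y))$ with $y=e^s$, and (R1) asks for a second term in the expansion at $y=0$. The following copulas therefore give regular PO models.

| Copula | $G$ |
|---|---|
| independence | $\log(1+y)$ |
| Clayton, $\theta\ne0,1$ | $((1+y)^\theta-1)/\theta$ |
| Ali–Mikhail–Haq, $\theta<1$ | $\log(1+(1-\theta)y)$ |
| Gumbel | $(\log(1+y))^\theta$ |
| Frank | $-\log\{(1-e^{-\theta/(1+y)})/(1-e^{-\theta})\}$ |
| Joe | $-\log\{1-(y/(1+y))^\theta\}$ |

So does every frailty $Z$ with $EZ^3<\infty$ and $EZ^2\ne2(EZ)^2$. Indeed, $G$ as a function of $y$ is the inverse of $1/\varphi-1$, whose second derivative at $0$ is $2(EZ)^2-EZ^2$.

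The first lemma is the derivative formula of Tsiatis [18] in these coordinates.

**Lemma 2.1.** *The index $J$ is almost surely unique. Two models are equivalent if and only if they have the same system survival function and the increasing homeomorphism $h=\Theta^{-1}\circ\tilde\Theta:\tilde I\to I$ satisfies*
$$\tilde D_{ij}=D_{ij}\circ h\quad\text{on }\tilde I,\text{ for all }i,j.\tag{1}$$

**Proof:** The variables $V_i=A(X_i)$ have joint survival function $\varphi(\sum_iG(v_i+\mu_i))$. Consider the event that their minimum lies in $(s,s+\delta]\subset I$ and is attained only at $i$. It lies between the events
$$\{s<V_i\le s+\delta,\ V_j>s+\delta\ \forall j\ne i\}\quad\text{and}\quad\{s<V_i\le s+\delta,\ V_j>s\ \forall j\ne i\}.$$
Both have probability $-\varphi'(W(s))G'(s+\mu_i)\delta+o(\delta)$, locally uniformly in $s$. The resulting densities add up to $-\Theta'$, which has total mass one. Hence there are no ties, and
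$$P(J=i\mid V_{1:n}=s)=G'(s+\mu_i)/W'(s).$$

The variable $U=\bar F_{X_{1:n}}(X_{1:n})=\Theta(V_{1:n})$ is uniform, and $X_{1:n}$ is almost surely its quantile transform. So the law of $(X_{1:n},J)$ carries the same information as $\bar F_{X_{1:n}}$ together with the continuous functions $P(J=i\mid U=u)$. The logarithms of their ratios are $D_{ij}(\Theta^{-1}(u))$. $\square$

In the next three lemmas, $\mathcal M$ and $\tilde{\mathcal M}$ are equivalent models.

**Lemma 2.2.** *Suppose that $L(s)-\gamma s$ has a finite limit for some $\gamma>0$, and that the $\mu_i$ are not all equal. Then $\tilde L(s)/s\to\tilde\gamma$ for some $\tilde\gamma>0$, and $\tilde\gamma(\tilde\mu_i-\tilde\mu_j)=\gamma(\mu_i-\mu_j)$ for all $i,j$.*

**Proof:** By (1), $\tilde D_{ij}(s)\to\gamma(\mu_i-\mu_j)$. Thus $\tilde\mu_i=\tilde\mu_j$ implies $\mu_i=\mu_j$. If $\tilde\mu_i\ne\tilde\mu_j$, telescoping and the continuity of $\tilde L$ give
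$$\tilde L(s)/s\to\gamma(\mu_i-\mu_j)/(\tilde\mu_i-\tilde\mu_j).$$
This limit does not depend on the pair, and it is nonzero for the pair $(1,2)$. It is positive because $e^{\tilde L}$ is integrable at $-\infty$. $\square$

From now on, *periodic* means continuous on $\mathbb R$ and invariant under all the shifts $\tilde\mu_i-\tilde\mu_j$. Under (R1) we write
$$x_i=e^{\kappa\mu_i},\qquad f=e^{\kappa h}.$$
The symbol $\sum_{\rm cyc}$ denotes the sum over the cyclic permutations of $(i,j,k)$.

**Lemma 2.3.** *Suppose that $\mathcal M$ satisfies (R1), that $\tilde{\boldsymbol\mu}=\boldsymbol\mu$, and that $\mu_i>\mu_j>\mu_k$.*

*(a) Near $-\infty$,*
$$f(s+\mu_j)=p(s)f(s+\mu_i)+(1-p(s))f(s+\mu_k),\qquad p(s)=\frac{x_j-x_k}{x_i-x_k}+O\big(f(s+\mu_i)^{\eta/\kappa}\big).$$

*(b) Suppose that $f(s)=O(e^{\kappa s})$. Let $C\ge0$ be periodic and put $g(s)=f(s)-C(s)e^{\kappa s}$. Then*
$$\sum_{\rm cyc}\big(x_j-x_k+O(e^{\eta s})\big)\,g(s+\mu_i)=0.\tag{2}$$

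*(c) If, in (b), $g(s)^2e^{-ms}$ is integrable at $-\infty$ for every $m$, then $g$ vanishes near $-\infty$.*

**Proof:** Put $\Psi_{jk}(y)=D_{jk}(\kappa^{-1}\log y)$ and $\Psi_{jk}(0)=\gamma(\mu_j-\mu_k)$. By (R1), $\Psi_{jk}$ is continuous at $0$, and
$$\Psi_{jk}'(y)=c(x_j-x_k)+O(y^{\eta/\kappa})\qquad(y\downarrow0).$$
Every function $\Lambda$ satisfies
$$\sum_{\rm cyc}[\Lambda(s+\mu_i+\mu_j)-\Lambda(s+\mu_i+\mu_k)]=0 .$$
Taking $\Lambda=\tilde L$ and using (1), we get
$$\sum_{\rm cyc}\Psi_{jk}(f_i)=0,\qquad f_i=f(s+\mu_i).\tag{3}$$

(a) Since $\Psi_{ki}=-\Psi_{ij}-\Psi_{jk}$, equation (3) reads
$$\Psi_{jk}(f_i)-\Psi_{jk}(f_j)=\Psi_{ij}(f_j)-\Psi_{ij}(f_k).$$
Apply the mean value theorem to each side, noting that $f_k<f_j<f_i$.

(b) The number $C(s+\mu_i)$ does not depend on $i$. So (3) also holds with $C(s+\mu_i)e^{\kappa(s+\mu_i)}$ in place of $f_i$. This is immediate if that number is zero, and otherwise follows by taking for $\Lambda$ a translate of $L$. Subtract the two identities and apply the mean value theorem.

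(c) By (2), there are $K$, $s_1$ and $0<a<b$ such that $|g(s)|\le K(|g(s-a)|+|g(s-b)|)$ for $s\le s_1$. Hence $M(s)=\int_{-\infty}^sg^2$ satisfies $M(s)\le4K^2M(s-a)$ for $s\le s_1$. Since $M(s)=O(e^{ms})$ for every $m$,
$$M(s_1)\le(4K^2)^lM(s_1-la)\to0\qquad(l\to\infty).\qquad\square$$

The next lemma passes from early failures to the whole model.

**Lemma 2.4.** *Suppose that $\mathcal M$ satisfies (R2), and that $\tilde{\boldsymbol\mu}=\boldsymbol\mu$ has at least three distinct entries. If $h(s)=s$ and $\tilde L(s)=L(s)$ near $-\infty$, then $\tilde\varphi=\varphi$, and the margins of the two models agree wherever $\bar F_{X_{1:n}}>0$.*

**Proof:** Let $(-\infty,s_0)$ be the largest open half-line in $\tilde I$ on which $h$ is the identity, with $s_0=\infty$ allowed. On it $\tilde D_{12}=D_{12}$, so $\tilde L=L$ on $(-\infty,s_0+\mu_1)$.

Suppose that $s_0\in\tilde I$. Then $h(s_0)=s_0$. Since $\mu_2,\mu_3<\mu_1$, we can choose $s_1>s_0$ in $I\cap\tilde I$ such that $h(s_1)\ne s_1$ and
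$$D_{23}\circ h=\tilde D_{23}=D_{23}\quad\text{on }[s_0,s_1].$$
Let $s_2$ be the largest fixed point of $h$ in $[s_0,s_1]$. One of $h$ and $h^{-1}$ maps $[s_2,s_1]$ into itself, and its iterates converge there to $s_2$. Thus $D_{23}$ is constant on $[s_2,s_1]$, contrary to (R2).

Hence $h$ is the identity on $\tilde I=I$. Also $\tilde G=G$ on $I+\mu_1$, so $\tilde W=W$ on $I$. From $\tilde\Theta=\Theta$ we get $\tilde\varphi=\varphi$ on $W(I)=(0,\phi(0))$, and hence everywhere. Where $\bar F_{X_{1:n}}(t)>0$ we now have $\tilde A(t)=A(t)$, so the margins $\varphi(G(A(t)+\mu_i))$ agree. $\square$

We also need two classical theorems.

**Lemma 2.5** (key renewal theorem, [7, Section XI.9]). *Let $(S_l)_{l\ge0}$ be a random walk from $0$ whose step is non-arithmetic and has finite mean $m>0$. Let $\zeta$ be continuous and exponentially small at $\pm\infty$. Then*
$$\sum_{l\ge0}E\zeta(s+S_l)\to m^{-1}\int\zeta\qquad(s\to-\infty).$$

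**Lemma 2.6** (Landau's theorem, [20, Chapter II, Theorem 5b]). *Let $q\ge0$ be locally integrable and vanish near $+\infty$. Suppose that the half-plane of convergence of $\hat q(z)=\int q(s)e^{-zs}ds$ is $\operatorname{Re}z<\rho$, with $\rho$ finite. Then $\hat q$ has no analytic continuation to a neighbourhood of $\rho$.*

## 3. Series systems following the PO model or another known link

In this section the two models have the same link. Put $\sigma=G^{-1}\circ W$ on $I$. Then $\Theta=B\circ\sigma$, so
$$\sigma\circ h=\tilde\sigma.\tag{4}$$
A constant can be added to all the $\mu_i$ and subtracted from $A$, and $\phi$ can be rescaled, without changing the law of $X$ or its regularity.

We first show that agreement to leading order forces agreement to every order.

**Lemma 3.1.** *Let two equivalent models have the same link and the same nonconstant $\boldsymbol\mu$, with $\sum_ie^{\gamma\mu_i}=1$ for some $\gamma>0$. Suppose that $L(s)-\gamma s\to0$ and $\tilde L(s)-\gamma s\to0$, and that $L'(s)=\gamma+O(e^{\kappa s})$ for some $\kappa>0$. Then $\tilde L(s)-L(s)$ and $h(s)-s$ are $O(e^{ms})$ for every $m$.*

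**Proof:** The functions $G,\tilde G,W,\tilde W$ are asymptotic to $e^{\gamma s}/\gamma$, and their logarithmic derivatives tend to $\gamma$. Hence $\sigma$, $\tilde\sigma$ and $h$ are all $s+o(1)$, and $\sigma'\to1$.

Put $\delta=\tilde L-L$ and $N(s)=\sup_{v\le s}|\delta(v)|$. Integration gives $|\log\tilde G-\log G|\le N$. Since all $\mu_i<0$, near $-\infty$ we have
$$|\log G(\tilde\sigma(s))-\log G(\sigma(s))|\le N(\tilde\sigma(s))+|\log\tilde W(s)-\log W(s)|\le2N(s+1).$$
By (4), $h(s)-s=O(N(s+1))$. Then (1) yields
$$\delta(s+\mu_1)-\delta(s+\mu_2)=D_{12}(h(s))-D_{12}(s)=O\big(e^{\kappa s}N(s+1)\big).$$
Sum this over the points $s-l(\mu_1-\mu_2)$, $l\ge0$. Since $\delta\to0$ and $N$ is nondecreasing, we obtain
$$N(s+\mu_1)\le Ke^{\kappa s}N(s+1)$$
near $-\infty$. The factor $Ke^{\kappa s}$ tends to zero, so iteration gives $N(s)=O(e^{ms})$ for every $m$. $\square$

In the following theorem, no regularity is required of the competing model.

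**Theorem 3.1.** *Let $\mathcal M$ be regular, with at least three distinct $\mu_i$. Let $\tilde{\mathcal M}$ be any equivalent model with the same link. Then the two copulas coincide, $\tilde\mu_i-\mu_i$ does not depend on $i$, and the margins agree wherever $\bar F_{X_{1:n}}>0$. If $\varphi$ is strict, the two joint laws coincide.*

**Proof:** Normalize $\mathcal M$ so that $\sum_ie^{\gamma\mu_i}=1$ and $L(s)=\gamma s+(c+o(1))e^{\kappa s}$. By Lemma 2.2 we may take $\tilde{\boldsymbol\mu}=r\boldsymbol\mu$, where $r=\gamma/\tilde\gamma$. Put
$$m_*=\sum_ie^{(\gamma+\kappa)\mu_i}<1,\qquad \beta=\frac{1-m_*}{\gamma+\kappa}>0 .$$
We have
$$G(s)=\frac{e^{\gamma s}}\gamma+\frac{c+o(1)}{\gamma+\kappa}\,e^{(\gamma+\kappa)s},$$
and $W$ has the same expansion with $cm_*$ in place of $c$. Hence $\sigma(s)=s-(c\beta+o(1))e^{\kappa s}$, and (4) gives
$$h=\tilde\sigma+(c\beta+o(1))e^{\kappa\tilde\sigma}.\tag{5}$$

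*Step 1: the leading term of $\tilde L$.* Let $a=\tilde\mu_1-\tilde\mu_2>0$. By (1), $\tilde G(s+a)/\tilde G(s)\to e^{\gamma(\mu_1-\mu_2)}>1$. Moreover,
$$\tilde G(s+\tilde\mu_1)\le\tilde G(\tilde\sigma(s))\le n\tilde G(s+\tilde\mu_1).$$
So $\tilde\sigma(s)-s$ is bounded near $-\infty$, and by (5) so is $h(s)-s$.

With $M(s)=\tilde L(s)-\tilde\gamma s$, equation (1) becomes
$$M(s+\tilde\mu_i)-M(s+\tilde\mu_j)=c\,(x_i-x_j+o(1))\,e^{\kappa h(s)}=O(e^{\kappa s}).\tag{6}$$
Therefore $P(s)=\lim_{l\to\infty}M(s-la)$ exists locally uniformly and has period $a$, and $\tilde\ell=M-P$ is $O(e^{\kappa s})$. The function $P(s+\tilde\mu_i)-P(s+\tilde\mu_j)$ has period $a$ and tends to zero, so it vanishes. Thus $P$ is periodic.

Define
$$w_0(s)=e^{\tilde\gamma s+P(s)},\qquad G_0(s)=\int_{-\infty}^sw_0,\qquad \sigma_0(s)=G_0^{-1}\Big(\sum_iG_0(s+\tilde\mu_i)\Big).$$
For every period $d$ of $P$ we have $G_0(s+d)=e^{\tilde\gamma d}G_0(s)$. Hence $\omega(s)=\sigma_0(s)-s$ is periodic and $C^1$. Also $(\log G_0)'$ is periodic and positive, and $\tilde G\sim G_0$. It follows that $\tilde\sigma-\sigma_0\to0$, and so $h-\sigma_0\to0$.

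*Step 2: $r=1$.* For $j=2,3$, take $i=1$ in (6) and sum over the points $s-l(\tilde\mu_1-\tilde\mu_j)$, $l\ge0$. With $y_j=x_j/x_1\in(0,1)$, this gives
$$\tilde\ell(s+\tilde\mu_1)\sim c\,x_1\,\frac{1-y_j}{1-y_j^{\,r}}\;e^{\kappa\sigma_0(s)} .$$
The left side does not depend on $j$. If $r\ne1$, then $y^r$ is strictly convex or strictly concave, so $(1-y^r)/(1-y)$ is strictly monotone on $(0,1)$. As $y_2\ne y_3$, we conclude that $r=1$. Hence $\tilde\gamma=\gamma$, $\tilde{\boldsymbol\mu}=\boldsymbol\mu$, and
$$\tilde\ell(s)=(c+o(1))R(s)e^{\kappa s},\qquad R(s)=e^{\kappa\omega(s-\mu_1)} .$$

*Step 3: an equation for $P$.* Put $G_1(s)=\int_{-\infty}^sw_0(v)R(v)e^{\kappa v}dv$. Then
$$\tilde G=G_0+cG_1+o(e^{(\gamma+\kappa)s}).$$
Insert this in $\tilde G(\tilde\sigma(s))=\sum_i\tilde G(s+\mu_i)$, apply the mean value theorem to $G_0(\tilde\sigma)-G_0(\sigma_0)$, and use (5). The result is
$$h(s)=\sigma_0(s)+(cQ(s)+o(1))e^{\kappa s},$$
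where $Q$ is the periodic function
$$Q(s)=e^{-\kappa s}\Big\{\beta e^{\kappa\sigma_0(s)}+\frac{\sum_iG_1(s+\mu_i)-G_1(\sigma_0(s))}{w_0(\sigma_0(s))}\Big\}.$$
Apply Lemma 2.3(b) with $C=e^{\kappa\omega}$ and the indices $1,2,3$. Here $g(s)=(c\kappa C(s)Q(s)+o(1))e^{2\kappa s}$, so (2) gives
$$(CQ)(s+\mu_1)\sum_{\rm cyc}(x_j-x_k)x_i^2\to0 .$$
The cyclic sum equals $(x_1-x_2)(x_1-x_3)(x_2-x_3)\ne0$. Since $CQ$ is periodic and $C>0$, we get $Q\equiv0$.

Differentiating the definition of $\sigma_0$ gives
$$w_0(\sigma_0(s))\,\sigma_0'(s)=e^{\gamma s+P(s+\mu_1)}.\tag{7}$$
Consequently $G_1'(s+\mu_i)=e^{(\gamma+\kappa)\mu_i}e^{\kappa\sigma_0}w_0(\sigma_0)\sigma_0'$, and so
$$\sum_iG_1(s+\mu_i)=m_*\int_{-\infty}^{\sigma_0(s)}w_0(v)e^{\kappa v}dv .$$
The identity $Q\equiv0$ now says that
$$\int_{-\infty}^z(R(v)-m_*)\,w_0(v)e^{\kappa v}dv=\beta\,w_0(z)e^{\kappa z}\qquad(z\in\mathbb R).$$
Thus $P$ is $C^1$, and $R-m_*=\beta(\gamma+\kappa+P')$. By the definition of $\beta$, this is
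$$\beta P'(s+\mu_1)=e^{\kappa\omega(s)}-1.\tag{8}$$

*Step 4: $P$ is constant.* Let $u(s)=\max P-P(s+\mu_1)\ge0$, and choose $s_0$ with $u(s_0)=0$. By (8), $\omega(s_0)=0$ and $\beta u'\le-\kappa\omega$. By (7),
$$1+\omega'(s)=\exp\{-\gamma\omega(s)+P(s+\mu_1)-P(\sigma_0(s))\}\ge1-\gamma\omega(s)-u(s).$$
So $(e^{\gamma s}\omega)'\ge-e^{\gamma s}u$, which gives $-\omega(s)\le\int_{s_0}^su$ for $s\ge s_0$. Therefore
$$u'(s)\le\frac\kappa\beta\int_{s_0}^su\qquad(s\ge s_0).$$
Gronwall's inequality, applied to $u(s)+\int_{s_0}^su$, shows that $u=0$ on $[s_0,\infty)$. Hence $P$ is constant.

*Step 5: conclusion.* Rescale $\tilde\phi$ so that $P=0$. By Lemma 3.1, $h(s)-s=O(e^{ms})$ for every $m$. Lemma 2.3(c) with $C=1$ then gives $h(s)=s$ near $-\infty$. By (1), $\tilde L-L$ has period $\mu_1-\mu_2$ near $-\infty$. It tends to zero, so it vanishes there, and Lemma 2.4 applies.

If $\varphi$ is strict, then $\bar F_{X_{1:n}}(t)=0$ forces all margins to vanish at $t$ in both models. So the margins agree everywhere. $\square$

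For generators with a power series expansion at the origin, the exceptions can be described exactly.

**Corollary 3.1.** *Let $X\sim PO(\bar F,\boldsymbol\alpha,\varphi)$, with continuous $\bar F$ and at least three distinct $\alpha_i$. Suppose that $\phi$ is real analytic on $(0,1)$, and that $\phi(1-v)=v^\gamma b(v)$ with $b$ analytic at $0$ and $b(0)>0$. Then the following are equivalent.*

1. *The law of $(X_{1:n},J)$ determines the copula among all Archimedean PO models.*
2. *$X_{1:n}$ and $J$ are not independent.*
3. *Up to scale, $\varphi$ is not the log-logistic generator $1/(1+t^{1/\gamma})$.*

**Proof:** With $y=e^s$ we have $G=y^\gamma b_1(y)$, where $b_1$ is analytic on $[0,\infty)$. Statement 3 says that $b_1$ is not constant. In that case the model is regular, so statement 1 follows from Theorem 3.1 and statement 2 from (R2).

If $b_1$ is constant, then $D_{ij}\equiv\gamma(\mu_i-\mu_j)$, so statement 2 fails. For any $\tilde\gamma\ge1$, take the completely monotone generator $1/(1+t^{1/\tilde\gamma})$, with $\tilde{\boldsymbol\mu}=\gamma\boldsymbol\mu/\tilde\gamma$ and $\tilde A=\tilde\Theta^{-1}\circ\Theta\circ A$. This model is equivalent to the given one by Lemma 2.1, so statement 1 fails. $\square$

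Theorem 3.1 fails for two components, even when both models are regular.

**Counterexample 3.1.** Take $n=2$ and the PO link. Fix $\gamma\in[2,3]$, and put $a=1/\gamma$ and $\boldsymbol\mu=(0,-a)$. Let $\mathcal K$ be the set of nondecreasing 1-Lipschitz functions $\ell$ on $\mathbb R$ with $0\le\ell(s)\le e^s$. It is convex, and compact for locally uniform convergence.

For $\ell\in\mathcal K$, put $L=\gamma s+\ell$ and form $G$, $W$ and $\sigma$. Since $L$ increases at rate at least $2$, we have $s\le\sigma(s)\le s+1$ and $0<\sigma'\le2$. Define
$$\mathcal T\ell(s)=\frac1{40}\sum_{l\ge0}\big[1-B(\sigma(s-la))\big].$$
The bounds $1-B(z)\le e^z$ and $|B'(z)|\le e^{-|z|}$ give
$$0\le\mathcal T\ell(s)\le\frac{e^{s+1}}{40(1-e^{-1/3})}\le e^s,\qquad 0\le(\mathcal T\ell)'\le\frac{4e}{40(1-e^{-1/3})}<1 .$$
So $\mathcal T$ maps $\mathcal K$ into itself, and it is continuous by dominated convergence. The Schauder–Tychonoff theorem provides a fixed point. For this fixed point,
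$$D_{12}=1+\tfrac1{40}(1-\Theta).\tag{9}$$

The function $\phi=G\circ B^{-1}$ is convex, because $-\phi'(B(s))=G'(s)/|B'(s)|$ has logarithmic derivative at least $\gamma-1>0$. So it defines a strict generator. From $\sigma(s)=s+\mathrm{const}+O(e^s)$ and $\sigma'(s)=1+O(e^s)$ we get $\ell'(s)=ce^s+O(e^{2s})$ with $c>0$. This is (R1), and (R2) follows from (9).

Choose $A$ so that $\Theta(A(t))=e^{-t}$. By (9) and Lemma 2.1, the models obtained for $\gamma\in[2,3]$ are all equivalent. Their copulas are distinct, since $\phi(1-v)\sim v^\gamma/\gamma$ as $v\downarrow0$. $\square$

Two distinct odds ratios do suffice within the class of frailties with finite mean. Condition (R1) is not needed here.

**Theorem 3.2.** *Let $X\sim PO(\bar F,\boldsymbol\alpha,\varphi)$, with continuous $\bar F$ and the $\alpha_i$ not all equal. Suppose that $\varphi(t)=Ee^{-tZ}$, where the frailty $Z$ has finite moments of all orders and is determined by them among laws on $[0,\infty)$. Then every equivalent PO frailty model whose frailty $\tilde Z$ has finite mean gives the same joint law.*

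**Proof:** Rescale so that $EZ=E\tilde Z=1$. We have $G(s)=\psi(e^s)$, where $\psi$ is the inverse of $1/\varphi-1$. Here $\psi\in C^2[0,\infty)$, $\tilde\psi\in C^1[0,\infty)$ and $\psi'(0)=\tilde\psi'(0)=1$. Hence $L(s)-s\to0$, $\tilde L(s)-s\to0$ and $L'(s)=1+O(e^s)$.

By Lemma 2.2 we may take $\tilde{\boldsymbol\mu}=\boldsymbol\mu$, with $\sum_ie^{\mu_i}=1$. Lemma 3.1 gives $\tilde G-G=O(e^{ms})$ for every $m$. Since $\tilde\varphi$ is 1-Lipschitz, at $t=G(s)\sim e^s$ we have
$$|\tilde\varphi(t)-\varphi(t)|=|\tilde\varphi(G(s))-\tilde\varphi(\tilde G(s))|=O(t^m).$$
By monotone convergence, for each $k\ge1$,
$$E\tilde Z^k=\lim_{t\downarrow0}E\Big(\frac{1-e^{-t\tilde Z}}t\Big)^k=\lim_{t\downarrow0}t^{-k}\sum_{j=0}^k(-1)^j\binom kj\tilde\varphi(jt)=EZ^k .$$
Thus $\tilde\varphi=\varphi$. Then $\tilde\Theta=\Theta$, and so $\tilde A=A$. $\square$

**Remark 3.1.** The moment condition holds whenever $Z$ has a finite exponential moment. This covers independence and the positively dependent Clayton, Frank and Ali–Mikhail–Haq copulas.

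## 4. Series systems with an unknown link

We now let the two models have different links. Relation (4) is then lost, and each model contains three unknown functions, $B$, $A$ and $\varphi$. A fourth distinct parameter compensates for this. Squaring relation (2) produces a linear relation for a nonnegative function, to which Landau's theorem applies.

**Theorem 4.1.** *Let $\mathcal M$ be regular, with at least four distinct $\mu_i$. Let $\tilde{\mathcal M}$ be an equivalent model with any link. Assume at least one of the following:*

*(i) $\tilde{\mathcal M}$ satisfies (R1), with its own constants;*

*(ii) $(\mu_i-\mu_j)/(\mu_j-\mu_k)$ is irrational for some $\mu_i>\mu_j>\mu_k$.*

*Then the two copulas coincide, and the margins agree wherever $\bar F_{X_{1:n}}>0$. If $\varphi$ is strict, the two joint laws coincide.*

**Proof:** For $r>0$ and real $d$, replacing $(\tilde B(z),\tilde A,\tilde{\boldsymbol\mu})$ by
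$$\big(\tilde B(rz+d),\ (\tilde A-d)/r,\ \tilde{\boldsymbol\mu}/r\big)$$
changes neither the law nor the validity of (R1). By Lemma 2.2, and a common shift of the $\tilde\mu_i$, we may therefore assume that $\tilde{\boldsymbol\mu}=\boldsymbol\mu$ and $\tilde\gamma=\gamma$.

*Step 1: $f(s)e^{-\kappa s}$ has a finite limit.* Choose $\mu_i>\mu_j>\mu_k$, with an irrational ratio in case (ii). Put $a=\mu_i-\mu_j$, $b=\mu_j-\mu_k$ and $p=(x_j-x_k)/(x_i-x_k)$. Let $\xi$ equal $a$ with probability $p$ and $-b$ otherwise. The strictly convex function $z\mapsto Ee^{z\xi}$ equals $1$ at $z=0$ and at $z=\kappa$. After a shift of $s$, Lemma 2.3(a) reads
$$f(s)=p(s)f(s+a)+(1-p(s))f(s-b),\qquad p(s)=p+O\big(f(s+a)^{\eta/\kappa}\big).\tag{10}$$

In case (i), subtracting $\gamma a$ from both sides of (1) gives
$$\tilde c\,(e^{\tilde\kappa\mu_i}-e^{\tilde\kappa\mu_j})\,e^{\tilde\kappa s}\sim c\,(x_i-x_j)f(s).$$
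So $f$ is asymptotic to a positive multiple of $e^{\tilde\kappa s}$. Then (10) forces $Ee^{\tilde\kappa\xi}=1$, that is, $\tilde\kappa=\kappa$.

In case (ii), fix $\lambda\in(0,\kappa)$ with $\nu=\lambda(1+\eta/\kappa)>\kappa$. Since $Ee^{\lambda\xi}<1$, we can choose $s_0$ so that for $s\le s_0$ relation (10) holds, $0<p(s)<1$, and
$$p(s)e^{\lambda a}+(1-p(s))e^{-\lambda b}<1 .$$
Choose $K>0$ with $f(s)\le Ke^{\lambda s}$ on $[s_0,s_0+a]$. The function $f(s)-Ke^{\lambda s}$ tends to zero at $-\infty$. At each $s\le s_0$ it is strictly smaller than an average of its values at $s+a$ and $s-b$. Hence it has no positive maximum on $(-\infty,s_0+a]$, and $f(s)=O(e^{\lambda s})$. By (10),
$$f(s)-Ef(s+\xi)=O(e^{\nu s}).$$

Let $f_*$ be continuous on $\mathbb R$, equal to $f$ near $-\infty$ and to zero near $+\infty$. Then
$$\zeta(s)=e^{-\kappa s}\{f_*(s)-Ef_*(s+\xi)\}$$
is continuous and exponentially small at both ends. Let $S_l$ be the random walk with step $\xi$. As $E\xi<0$, we have $Ef_*(s+S_l)\to0$ as $l\to\infty$. Telescoping gives
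$$e^{-\kappa s}f_*(s)=\sum_{l\ge0}E\big[e^{\kappa S_l}\zeta(s+S_l)\big].$$
The weights $e^{\kappa S_l}$ define a tilted random walk, whose step is non-arithmetic and has mean $E\xi e^{\kappa\xi}>0$. By Lemma 2.5 the right side has a finite limit.

In both cases, therefore, there is a constant $C\ge0$ such that
$$g(s)=f(s)-Ce^{\kappa s}=o(e^{\kappa s}).$$

*Step 2: $g$ vanishes near $-\infty$.* Apply (2) to the triples $(1,2,3)$ and $(1,2,4)$. Let $\Lambda_s$ be the affine function with $\Lambda_s(x_i)=g(s+\mu_i)$ for $i=1,2$. Then
$$g(s+\mu_i)=\Lambda_s(x_i)+O\Big(e^{\eta s}\max_{j\le4}|g(s+\mu_j)|\Big),\qquad i=1,\dots,4 .$$
The divided-difference weights $d_i=\prod_{j\le4,\,j\ne i}(x_i-x_j)^{-1}$ annihilate every polynomial of degree at most two. In particular $\sum_id_i\Lambda_s(x_i)^2=0$, and so
$$\sum_{i=1}^4d_i\,g(s+\mu_i)^2=O\Big(e^{\eta s}\sum_{i=1}^4g(s+\mu_i)^2\Big).\tag{11}$$

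Fix $s_1\in\tilde I$ and put $q=g^2\mathbf 1_{(-\infty,s_1]}$. Let $\operatorname{Re}z<\rho$ be the half-plane of convergence of $\hat q$, so that $\rho\ge2\kappa$. Suppose that $\rho$ is finite. The transform of $\sum_id_iq(s+\mu_i)$ is
$$\chi(z)\hat q(z),\qquad\text{where}\quad\chi(z)=\sum_{i=1}^4d_ie^{z\mu_i}.$$
By (11), this transform is analytic in the larger half-plane $\operatorname{Re}z<\rho+\eta$.

By Rolle's theorem, $\chi$ has at most three real zeros, counted with multiplicity. It vanishes at $0$, $\kappa$ and $2\kappa$. So these are its only real zeros, and they are simple.

If $\rho>2\kappa$, then $\chi(\rho)\ne0$, and $\hat q$ continues analytically across $\rho$. If $\rho=2\kappa$, then $\hat q$ continues with at most a simple pole at $\rho$. The residue is zero, because $q(s)=o(e^{2\kappa s})$ implies that $(2\kappa-z)\hat q(z)\to0$ as $z\uparrow2\kappa$. Both cases contradict Lemma 2.6.

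Hence $\rho=\infty$, and Lemma 2.3(c) shows that $g=0$ near $-\infty$.

*Step 3: conclusion.* Since $f>0$, we have $C>0$, and $h(s)-s$ is constant near $-\infty$. Translating $\tilde B$ makes this constant zero. By (1), near $-\infty$ the function $\tilde L-L$ is invariant under all the shifts $\mu_i-\mu_j$. In case (i) it has a finite limit. In case (ii) it is continuous and has two incommensurable periods. In either case it is constant near $-\infty$, and rescaling $\tilde\phi$ makes it zero there. Now apply Lemma 2.4. The strict case follows as in Theorem 3.1. $\square$

With only three components, two regular models with different links can be equivalent. The generators in the following example are not strict.

**Counterexample 4.1.** Let $\boldsymbol\mu=(3\log2,\log2,0)$, and put
$$\tau(s)=3^{s/\log2}\cos(\pi s/\log2).$$
Then $\tau(s+\log2)=-3\tau(s)$. The function $\tau$ and its derivatives are $O(e^{\nu s})$, where $\nu=\log_23>1$.

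Put $L_\varepsilon(s)=s+e^s+\varepsilon\tau(s)$, and form $G_\varepsilon$, $W_\varepsilon$ and $D^\varepsilon_{ij}$ from it. Direct calculation gives
$$D_{23}^\varepsilon=\log2+(e^s-4\varepsilon\tau),\qquad D_{13}^\varepsilon=3\log2+7(e^s-4\varepsilon\tau).$$
Thus $D^\varepsilon_{ij}=D^0_{ij}\circ h$, where $h(s)=\log(e^s-4\varepsilon\tau(s))$. Let $s_*=\frac12\log2$, which is a zero of $\tau$. For small $\varepsilon$, $h$ is an increasing diffeomorphism of $(-\infty,s_*]$ onto itself.

Put $H=W_0\circ h\circ W_\varepsilon^{-1}$ and $k=(H/W_0(s_*))^{1/2}$. Define $\varphi_\varepsilon=(1-k)^3$ on $[0,W_\varepsilon(s_*)]$, and $\varphi_\varepsilon=0$ beyond that interval. We check that this is a generator.

On $(-\infty,s_*]$, the functions $h(s)-s$ and $\log W_\varepsilon-\log W_0$, with their first three derivatives, are uniformly $O(\varepsilon)$. Also $(\log W_0)'$ is bounded there, is bounded away from zero, and has bounded derivatives. Hence $\log H(e^v)-v$ and its first three derivatives are uniformly $O(\varepsilon)$. For small $\varepsilon$, the function $k$ therefore keeps the signs $k'>0$, $k''<0$, $k'''>0$ of the square root. The chain rule gives $\varphi_\varepsilon'<0$, $\varphi_\varepsilon''>0$ and $\varphi_\varepsilon'''<0$ on $(0,W_\varepsilon(s_*))$. Since $\varphi_\varepsilon$ is $C^2$ at the right endpoint, it is 3-monotone.

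Modify $G_\varepsilon$ to the right of $s_*+\mu_1$ so that it stays $C^1$ with positive derivative and tends to $W_\varepsilon(s_*)$. Then $B_\varepsilon=\varphi_\varepsilon\circ G_\varepsilon$ is a link. The resulting model has $I=(-\infty,s_*)$, is regular, and satisfies $\Theta_\varepsilon=\Theta_0\circ h$. Extend $h$ by the identity and take $A_\varepsilon(t)=h^{-1}(\log t)$. By Lemma 2.1 this model is equivalent to the one with $\varepsilon=0$.

Suppose that the two copulas were equal. Then $H$ would be linear, and hence the identity, because $H(t)\sim t$ at $0$. Differentiating $W_\varepsilon=W_0\circ h$ and using (1) would give $G_\varepsilon'=(G_0'\circ h)\,h'$, that is,
$$e^{5\varepsilon\tau(s)}=1-4\varepsilon e^{-s}\tau'(s).$$
For $\varepsilon\ne0$ this fails at every zero of $\tau$. So the copulas differ. $\square$

## 5. Applications

**Comparison and redesign of systems.** Consider a regular PO model with a strict generator and three distinct odds ratios. By Theorem 3.1, the law of the series data determines $\varphi$ up to scale, and determines $\boldsymbol\alpha$ once the baseline is normalized. The generator and majorization conditions in [13] are then properties of observable laws. So is independence of the components. The lifetime distribution of every coherent system built from $X_1,\dots,X_n$ is also determined, although no second failure is ever observed.

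**Checking the form of the margins.** With four distinct parameters, Theorem 4.1 determines the margins within the class of all regular models, on the set where $\bar F_{X_{1:n}}>0$. Whether they have proportional odds or proportional hazards there is thus decided by the law of $(X_{1:n},J)$.

**Parallel systems.** Suppose that the margins are PO and the ordinary copula of $X$ is Archimedean, as in the formulas of [13, Section 4]. Then $(1/X_1,\dots,1/X_n)$ has an Archimedean survival copula with the same generator, and PO margins with odds ratios $1/\alpha_i$. If this reciprocal model satisfies the hypotheses of one of our theorems, its conclusion holds for data consisting of $X_{n:n}$ and the index of the last component to fail.

**Random shocks and claims.** Let $X_i^*=X_iI_{p_i}$, where the $I_{p_i}$ are Bernoulli variables with $p_i>0$, independent of each other and of $X$, as in [13, Section 5]. Given $X^*_{1:n}>0$, the minimum and its index have the law of $(X_{1:n},J)$. The theorems therefore apply unchanged to shocked series systems and to the smallest claim in a portfolio.
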